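# The Trade-off Between Samples and Policy Memory in Constrained and Multi-Objective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent follows one trajectory of an unknown Markov decision process for $T$ steps, and must then deliver a fixed policy that meets $J$ long-run constraints. The process has $n$ states, $m$ actions and diameter $D$. No recurrence or mixing condition is imposed. We determine how the best worst-case error depends on the number $k$ of memory states of the delivered policy. For $1\le k\le\sqrt T$ it is $(kT)^{-1/3}$, up to logarithms and factors polynomial in $n,m,D$. For stationary policies we determine it up to an absolute constant: after a polynomial burn-in it is $(D\min\{n,D\log J\}/T)^{1/3}$, and a model-free algorithm that stores $O(nm+J)$ numbers attains it. Restarting gives almost sure convergence to the optimal value for discounted and for expected average rewards. This corrects and strengthens the convergence theorems of Gattami, Bai and Aggarwal.

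## 1 Introduction

### 1.1 Motivation

A controller often has to keep several long-run rewards above prescribed levels. Gattami, Bai and Aggarwal (2019) cast this task as a Markov-Bandit game, in which the agent chooses a policy and an opponent chooses the reward by which it is judged. Their main theorems assert that a maximin form of $Q$-learning converges to an optimal stationary policy. They give no rate, and for average rewards they require a state that is recurrent under every policy. The following example shows the difficulty of obtaining a rate.

**Example 1 (A drifting server).** A server must work half of the time at each of two stations. While working, it drifts to the other station with a small unknown probability. It can also relocate on purpose, which costs about $D$ idle steps. A policy with error $\varepsilon$ can therefore relocate only at rate $O(\varepsilon/D)$. If the drift is of the same order, a stationary policy has to know it to relative accuracy $\varepsilon$. A policy with a counter can instead keep track of the drift while it runs.

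Memory in the policy can thus replace data. We find the rate of exchange between the two.

### 1.2 Previous Work

With a known model, constrained Markov decision processes (MDPs) reduce to linear programming (Altman, 1999). Communicating MDPs have nearly optimal stationary policies (Ross and Varadarajan, 1989), and two memory states suffice for exact optimality in expectation (Brázdil et al., 2011).

For discounted problems with a simulator, sample bounds of order $\varepsilon^{-2}$ are due to Vaswani et al. (2022) and Buckley et al. (2025). Wang (2026) treats many weighted objectives at once. For unconstrained average rewards, model-free methods reach $\varepsilon^{-2}$ with a simulator (Zurek and Chen, 2026) and from one trajectory (Lee et al., 2026).

For constrained average rewards, the closest bounds on a delivered policy involve a parameter that is uniform over policies. Jin and Sidford (2020) use a uniform mixing time. Wei et al. (2025) return a mixture of policies for one constraint, using $\tilde O(nm/\varepsilon^2)$ samples times a uniform bound on bias spans and transient times, under a variance condition. These parameters can be arbitrarily large at fixed diameter.

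A separate line of work bounds regret without mixing (Cheung, 2019; Chen et al., 2022; Yu et al., 2026a). Yu et al. (2026b) obtain $\tilde O(\sqrt T)$ regret and violation efficiently, assuming an optimal stationary policy with known bias spans. Such bounds describe a learner that keeps adapting, and do not supply a fixed policy.

### 1.3 Contributions

1. **The memory trade-off** (Theorems 4 and 5). Error $\tilde O((n^7D/(kT))^{1/3})$, plus a term of order $T^{-1/2}$, is attainable with $k$ memory states. The exponents of $k$, $D$ and $T$ in the first term are optimal. In particular, error of order $T^{-1/2}$ requires $k$ of order $\sqrt T$, even if mixtures of policies are allowed.
2. **The sharp stationary rate** (Theorems 3 and 6). The bounds match in $n,m,D,J$ and $T$, with no logarithmic loss. The upper bound is model-free and uses one trajectory. The lower bound holds even with $T$ samples of every state-action pair.
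3. **Convergence without recurrence** (Corollary 1). We prove almost sure convergence under a condition implied by the hypotheses of both main theorems of Gattami et al. A different algorithm is needed, because the policy in those theorems can be infeasible (Proposition 1).

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $[J]$ | $\{1,\dots,J\}$ |
| $\Delta$ | the probability vectors on $S\times A$ |
| $1_U$, $1_s$ | the indicator of a set or of a state |
| $Pu(s,a)$ | $\sum_{s'}P(s'\mid s,a)u(s')$ |
| $\pi_x$ | the stationary policy with $\pi_x(a\mid s)\propto x(s,a)$, uniform where $x(s,\cdot)=0$ |
| $c$, $C$ | positive absolute constants, which may change between occurrences |

### 1.5 Outline

Section 2 defines the problem. Section 3 solves the game approximately in terms of state-action frequencies, and Section 4 turns these frequencies into policies. Section 5 gives the examples and lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

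## 2 Problem Formulation

Let $(S,A,P)$ be an MDP with $|S|=n\ge2$, $|A|=m$, initial state $s_0$ and rewards $r^1,\dots,r^J:S\times A\to[0,1]$. The transitions and rewards are unknown. After each action the agent sees the next state and the $J$ rewards.

Let $h_z(s)$ be the least expected time to reach $z$ from $s$. The diameter is $D=\max_{s,z}h_z(s)$.

**Assumption 1.** The MDP is communicating, that is, $D<\infty$.

This holds if every policy is irreducible. It also holds if one trajectory can visit every state infinitely often. Gattami et al. assume the first for discounted rewards, and more than the second for average rewards.

**Definition 1.** A *policy with $k$ memory states* keeps a variable $\mu_t\in[k]$ with a given initial law. It draws $a_t$ from a fixed kernel given $(\mu_t,s_t)$, and $\mu_{t+1}$ from a fixed kernel given $(\mu_t,s_t,a_t,s_{t+1})$. The stationary policies are those with $k=1$.

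We let $\gamma=1$ denote the average criterion. The frequency vector of a policy is

$$x^\pi(s,a)=\begin{cases}(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),&\gamma<1,\\[2pt] \lim_{t\to\infty}\frac1t\sum_{i<t}\Pr(s_i=s,a_i=a),&\gamma=1.\end{cases}$$

It satisfies $Bx^\pi=0$, where

$$Bx=\sum_{s,a}x(s,a)\big(\gamma P(\cdot\mid s,a)+(1-\gamma)1_{s_0}-1_s\big).$$

Define

$$\Psi(x)=\min_{j\in[J]}\langle x,r^j\rangle,\qquad v^\star=\max_{x\in\Delta,\,Bx=0}\Psi(x),\qquad \operatorname{gap}(\pi)=v^\star-\Psi(x^\pi).$$

After shifting and scaling, lower bounds on $J$ bounded rewards take the form $\Psi(x^\pi)\ge1/2$. If they are feasible, $\pi$ violates none of them by more than $\operatorname{gap}(\pi)$.

The algorithms receive a budget $T$, a confidence parameter $\delta\le1/4$ and any bound $\bar D\ge D$. They return the uniform policy if the budget runs out. Put

$$\Lambda=\log(nm\bar DT/\delta),\qquad T_0=(nm\bar D\log(1/\delta))^{C_0}.$$

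We write $\Gamma$ for $(nm\bar D\Lambda)^C$, where the exponent may change between occurrences. The absolute constant $C_0$ is chosen last, so that every $\Gamma$ below is at most $T^{1/100}$ when $T\ge T_0$. Neither $\Gamma$ nor $T_0$ depends on $J$. The proofs give failure probability $C\delta$, and running with $\delta/C$ changes only the constants.

## 3 Learning Frequencies in Zero-Sum Markov-Bandit Games

### 3.1 Navigation

We use two model-free subroutines. The first adapts the zero-initialized $Q$-learning that Koenig and Simmons (1993) analyzed in deterministic domains.

**Go($z$).** Let $\alpha=1/(12\bar D^2\log(4nm\bar D))$ and $W=\lceil7nm\bar D/\alpha\rceil$. Make attempts until $z$ is reached. An attempt starts from $Q=0$ and lasts at most $W$ steps. At $s$ it plays an action minimizing $Q(s,\cdot)$, observes $s'$ and sets

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(1+\min_{a'}Q(s',a')\big).$$

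**Lemma 1.** Whatever the past, an attempt succeeds with probability at least $1/2$. Hence, with probability at least $1-\delta$, each of the first $T$ calls of Go lasts at most $W'=W\lceil\log_2(T/\delta)\rceil\le\Gamma$ steps.

To *query* $(s,a)$ is to call Go($s$) and then play $a$.

**Home($z$).** Start from $V=0$. In each round, estimate every $PV(s,a)$ by the mean $\hat q(s,a)$ of $\lceil C\bar D^2\Lambda\rceil$ fresh queries. If some $s\ne z$ has $1+\min_a\hat q(s,a)>V(s)+1/2$, raise one such $V(s)$ by $1/2$ and begin a new round. Otherwise return the policy $\sigma_z(s)\in\arg\min_a\hat q(s,a)$ and the number $\hat D_z=4\max V$.

**Lemma 2.** With probability at least $1-\delta/n$, Home($z$) makes at most $\Gamma$ queries, and $\sigma_z$ reaches $z$ from every state in expected time at most $\hat D_z\le8D$.

When these events hold for all $z$, the number $\hat D=\max_z\hat D_z$ lies in $[D,8D]$.

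### 3.2 Discounted and Expected Average Rewards

Let $H=1/(1-\gamma)$ if $\gamma<1$, and $H=\bar D$ if $\gamma=1$.

**Lemma 3.** For each $x\in\Delta$ there is $x'\in\Delta$ with $Bx'=0$ and $\|x'-x\|_1\le H\|Bx\|_1$. If $\gamma<1$, one may take $x'=x^{\pi_x}$. If $\gamma=1$, one may replace $H$ by $D$.

We let the opponent choose a price $u\in[-2H,2H]^S$ on imbalance, in addition to the index $j$. The resulting game is solved by the stochastic saddle-point method of Nemirovski et al. (2009), much as in Jin and Sidford (2020).

**Algorithm 1 (Frequencies).** Let $I=\lfloor T/(8nm(W'+1))\rfloor$, let $x_1$ be uniform and let $u_1=0$. For $i=1,\dots,I$:

1. Query every pair, accumulate the $J$ numbers $\langle x_i,r^j\rangle$, and let $j_i$ index the smallest.
2. Query every pair again and record $r^{j_i}$ and the next states. Let $B_i$ be $B$ with each $P(\cdot\mid s,a)$ replaced by the observed point mass.
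3. Using Euclidean projections onto $\Delta$ and $[-2H,2H]^S$, set
$$x_{i+1}=\operatorname{proj}\Big(x_i+\frac{r^{j_i}+B_i^\top u_i}{H\sqrt I}\Big),\qquad u_{i+1}=\operatorname{proj}\Big(u_i-\frac H{\sqrt I}B_ix_i\Big).$$

Return $\bar x=I^{-1}\sum_{i\le I}x_i$.

**Theorem 1.** Suppose that Assumption 1 holds and $T\ge T_0$. With probability at least $1-\delta$, Algorithm 1 ends within $T/4$ steps and

$$\Psi(\bar x)\ge v^\star-H\Gamma/\sqrt T,\qquad\|B\bar x\|_1\le\Gamma/\sqrt T.$$

## 4 Learning Policies for Constrained Markov Decision Processes

### 4.1 Discounted Rewards

**Theorem 2.** Let $\gamma<1$. On the event of Theorem 1, $\operatorname{gap}(\pi_{\bar x})\le\Gamma/((1-\gamma)\sqrt T)$.

*Proof.* The function $\Psi$ is 1-Lipschitz for $\|\cdot\|_1$. Apply Lemma 3. ∎

We include this case for the convergence result below, and do not claim that its rate is new.

### 4.2 Expected Average Rewards: Stationary Policies

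When $\gamma=1$, an arbitrarily small imbalance can make $\pi_{\bar x}$ a poor policy. The agent therefore walks closed paths whose frequencies are near $\bar x$, adds tours that connect all the states, and imitates its own actions.

**Algorithm 2 (Stationary policy).** Fix a state $z$. Let $N(s,a)$ be the number of *counted* steps at $(s,a)$.

1. Compute $\bar x$ by Algorithm 1. Call Home for every state, keeping only $\hat D$ and $\sigma=\sigma_z$. Call Go($z$). None of these steps is counted.
2. Give each pair the quota $\lfloor T\bar x(s,a)/4\rfloor$. While some quota remains, use one unit of quota at the current state if there is one, and otherwise Go to a state that has one. Calls of Go use no quota. Finish with Go($z$). All of these steps are counted.
3. Set $M=\hat\kappa^{1/3}(T/\hat D)^{2/3}$, where $\hat\kappa=\min\{n\log(1/\delta),\hat D\log(J/\delta)\}$. For each $s$, call Home($s$) and Go($z$) without counting. Then, for each $a$, make $M_{sa}=\lceil M(\bar x(s,a)+1/(nm))\rceil$ counted tours. A tour follows $\sigma_s$ to $s$, plays $a$, follows $\sigma_s$ back to $s$, and follows $\sigma$ to $z$.
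4. Return $\pi_N$.

**Theorem 3.** Let $\gamma=1$, and suppose that Assumption 1 holds and $T\ge T_0$. Algorithm 2 stores $O(nm+J)$ numbers. With probability at least $1-\delta$, it ends within $T$ steps and returns an irreducible stationary policy with

$$\operatorname{gap}(\pi_N)\le C\Big(\frac{D\kappa}T\Big)^{1/3},\qquad\kappa=\min\Big\{n\log\frac1\delta,\ D\log\frac J\delta\Big\}.$$

To remove all prior knowledge, run epochs $i=1,2,\dots$ with $T=2^i$, $\delta=1/(4i^2)$ and $\bar D=i$. Use the policy of Theorem 2 if $\gamma<1$, and that of Theorem 3 if $\gamma=1$. Let $\pi_t$ be the latest output at time $t$.

**Corollary 1.** Under Assumption 1, $\operatorname{gap}(\pi_t)\to0$ almost surely. For $\gamma=1$,

$$\limsup_{t\to\infty}\Big(\frac t{\log\log t}\Big)^{1/3}\operatorname{gap}(\pi_t)\le C\big(D\min\{n,D\}\big)^{1/3}\quad\text{almost surely}.$$

If $\gamma<1$, or if every stationary policy has one recurrent class, all limit points of $\pi_t$ are optimal. The same conclusions hold off-policy, for any non-anticipating behavior that plays every pair infinitely often, with $t$ counting the samples used.

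*Proof.* For large $i$ we have $\bar D\ge D$ and $T\ge T_0$. The failure probabilities are summable, so the Borel–Cantelli lemma applies. At time $t$ the last completed epoch has $T\ge t/4$, and eventually $\kappa\le C\min\{n,D\}\log\log T$. In the two cases named, $\pi\mapsto x^\pi$ is continuous.

Off-policy, the learner keeps a virtual state and waits for the next occurrence of the pair it wishes to play. That occurrence is a stopping time, so the observed transition has the required law. ∎

### 4.3 Expected Average Rewards: Policies with Memory

A counter can compare the number of transitions $s\to s'$ with the number predicted in training, like a virtual queue (Neely, 2010). Keeping a counter for each of the $E=n(n-1)$ edges $(s,s')$, $s\ne s'$, would raise the counter range to the power $E$. Our policy instead watches one random edge and corrects its error $E$ times over. The first-order errors then cancel in expectation.

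**Algorithm 3 (Policy with memory).** If $k<10n^5\Lambda$, use Algorithm 2. Otherwise run only its steps 1 and 2, keeping every $\sigma_s$ and the number $N_e$ of counted transitions along each edge $e$. Set

$$\hat F_e=N_e+\sqrt T,\qquad\ell=\Big\lfloor\frac k{5n^3}\Big\rfloor,\qquad F^\ast=\Lambda^{1/3}\Big(\frac{\ell T}{n\hat D}\Big)^{2/3}.$$

Call $e$ *light* if $\hat F_e\le F^\ast$. The returned policy remembers:

- an edge $e=(o,o')$, drawn uniformly once;
- a counter $i\in\{-2\ell,\dots,2\ell\}$, initially $0$;
- a destination $d\in S$, initially $s_0$.

This takes $E(4\ell+1)n\le k$ memory states. At a state $s\ne d$ the policy plays $\sigma_d(s)$. At $s=d$ it draws one of the following events, with probability proportional to its weight.

- *Action $a$*, with weight $N(s,a)$. Play $a$, and make the next state the destination.
- *Jump to $s'\ne s$*, with weight $\sqrt T$ for each $s'$. Set $d=s'$.
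- *Tick*, with weight $\hat F_e$, available only if $e$ is light and $s=o$. If $i>-\ell$, decrease $i$ by one. Otherwise set $d=o'$, and decrease $i$ by one with probability $1-1/E$.

If $e$ is light, one more rule applies whenever an action or a jump would change $d$ from $o$ to $o'$. If $i<\ell$, allow the change and increase $i$ by one. Otherwise keep $d=o$, and increase $i$ by one with probability $1-1/E$.

Counter moves that would leave the range are omitted. Jumps and ticks take no time, so the rules are repeated until an action is played. This fits Definition 1: draw the action from its marginal law, and the internal events from their conditional law during the memory update.

**Theorem 4.** Let $\gamma=1$ and $k\ge1$, and suppose that Assumption 1 holds and $T\ge T_0$. Algorithm 3 stores $O(n^2+nm+J)$ numbers. With probability at least $1-\delta$, it ends within $T$ steps and returns a policy $\pi$ with at most $k$ memory states and

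$$\operatorname{gap}(\pi)\le C\Big(\frac{n^7D\Lambda^2}{kT}\Big)^{1/3}+\frac\Gamma{\sqrt T}.$$

## 5 Examples and Lower Bounds

### 5.1 The Statewise Maximin Rule

Theorems 4 and 6 in the arXiv version of Gattami et al. (2019) prescribe, at each state $s$, the action distribution that maximizes $\min_j\sum_a\pi(a\mid s)Q^\star(s,a,j)$. Here $Q^\star$ solves their Bellman equation. In this subsection only, rewards are signed and the constraints require nonnegative values, as in that paper.

**Proposition 1.** There is a feasible problem, irreducible under every policy, on which this rule is infeasible for every $\gamma\in[5/6,1]$.

*Proof.* Take two states, and let the next state always be uniform. Action 1 pays $(7,-5)$ at state 1 and $(-5,7)$ at state 2. Action 2 pays $(-1,-1)$. Always playing action 1 gives both objectives at least $\gamma-5(1-\gamma)\ge0$.

Since the transitions do not depend on $(s,a)$, any solution has the form $Q^\star(s,a,j)=r^j(s,a)+w_j$. By symmetry, assume $w_1\le w_2$. At state 2, action 2 has worst-case value $w_1-1$, and any weight on action 1 lowers it. So the rule plays action 2 there. The second reward is then at most $-1$ at every step. ∎

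### 5.2 The Drifting Server

In the rest of this section $\gamma=1$. The learner may know the rewards and may draw $T$ samples from every pair, which lets it simulate any trajectory of length $T$.

**Theorem 5.** Let $k,T,D\ge1$. For every learner that returns a policy with $k$ memory states, or any mixture of such policies, there is an MDP with $n=m=J=2$ and diameter at most $D$ on which

$$\operatorname{gap}(\pi)>c\min\Big\{\frac1k,\Big(\frac D{kT}\Big)^{1/3}\Big\}$$

with probability at least $3/8$.

For $k\le\sqrt T$ we have $T^{-1/2}\le(kT)^{-1/3}\le1/k$. Hence, over MDPs of bounded size and diameter with $J\ge2$, Theorems 4 and 5 give the minimax error $\tilde\Theta((kT)^{-1/3})$ throughout this range.

### 5.3 A Star of Long Corridors

**Theorem 6.** Let $n\ge2$, $m\ge3$, $J\ge2$ and $D\ge20\lceil\log_{m-1}n\rceil$. For every learner that returns a stationary policy, there is an MDP of these sizes and diameter at most $D$ on which

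$$\operatorname{gap}(\pi)>c\min\Big\{1,\Big(\frac{D\min\{n,D\log J\}}T\Big)^{1/3}\Big\}$$

with probability at least $2/7$. This MDP has a state that every policy reaches from every state.

This matches Theorem 3 at $\delta=1/4$. It also shows that assuming a recurrent state would not improve the worst-case rate.

## 6 Conclusions

Communication alone suffices for model-free learning of stationary policies under multiple constraints. For average rewards we found the optimal rate up to an absolute constant, and showed that $k$ memory states divide the required number of samples by a factor of order $k$, up to logarithms and polynomial factors, for $k\le\sqrt T$.

These are worst-case rates, and a particular MDP may be easier. We have not optimized the burn-in $T_0$. For $k>1$, the exact dependence on $n$ and $J$ remains open, as does the range $k>\sqrt T$.

## Appendix A. Proof of Theorem 1

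Write $h=h_z$. For $s\ne z$, let $a^\ast(s)$ be an action with $Ph(s,a^\ast(s))=h(s)-1$.

*Proof of Lemma 1.* Let $V(s)=\min_aQ(s,a)$. Start from $Z(s)=0$, and set $Z(s)\leftarrow(1-\alpha)Z(s)+\alpha(1+2h(s'))$ whenever $a^\ast(s)$ is played at $s$.

After a fixed number of updates, $Z(s)$ is a weighted sum of independent variables with range at most $2D$. Its mean is at most $2h(s)-1$, and the squared weights sum to at most $\alpha$. By Hoeffding's inequality, $Z\le2h$ holds throughout the attempt, except with probability

$$nWe^{-1/(2D^2\alpha)}\le nW(4nm\bar D)^{-6}\le1/2.$$

On this event, induction gives $V(s)\le Q(s,a^\ast(s))\le Z(s)\le2h(s)$. Hence all entries of $Q$ are at most $1+2D\le3\bar D$.

Step $t$ changes the sum of the entries of $Q$ by $\alpha(1+V_t(s_{t+1})-V_t(s_t))$. Also $V_{t+1}(s_{t+1})\le V_t(s_{t+1})+\alpha$, because this value changes only after a self-loop, when one entry grows by $\alpha$. After $W$ steps the sum would therefore be at least $\alpha(1-\alpha)W>3nm\bar D$. So the attempt reaches $z$ earlier. ∎

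*Proof of Lemma 2.* While $0\le V\le2h$, Hoeffding's inequality makes all estimates in the first $4nD+1$ rounds accurate to $1/4$, with the stated probability. When $V(s)$ is raised, its new value is less than $1+2(h(s)-1)+1/4$. So $V\le2h$ is preserved, and there are at most $4nD$ raises. At termination, $PV(s,\sigma_z(s))\le V(s)-1/4$ for $s\ne z$. Optional stopping bounds the expected hitting time by $4V(s)\le8D$. ∎

*Proof of Lemma 3.* For $\gamma<1$, the state marginals of $x^{\pi_x}$ and $x$ differ by $(\mathrm{Id}-\gamma P_{\pi_x}^\top)^{-1}Bx$. This has norm at most $H\|Bx\|_1$.

For $\gamma=1$, the expected counts of a fastest trip from $s$ to $s'$ have mass at most $D$, and $B$ maps them to $1_{s'}-1_s$. Combine such trips to carry the positive part of $Bx$ to its negative part. This gives $f\ge0$ with $B(x+f)=0$ and $\|f\|_1\le D\|Bx\|_1/2$. Take $x'=(x+f)/(1+\|f\|_1)$. ∎

*Proof of Theorem 1.* Lemma 1 gives the time bound. Projected gradient ascent with step $\eta$ and gradients $g_i$ has regret at most $\|x-x_1\|_2^2/(2\eta)+\frac\eta2\sum_i\|g_i\|_2^2$ against $x$ (Zinkevich, 2003). Here $\|r^{j_i}+B_i^\top u_i\|_\infty\le5H$ and $\|B_ix_i\|_2\le2$.

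Let $x^\star$ attain $v^\star$. Adding the two regret bounds gives, for every $u\in[-2H,2H]^S$,

$$Iv^\star+\sum_i\langle u_i,B_ix^\star\rangle\le\sum_i\Psi(x_i)+\sum_i\langle u,B_ix_i\rangle+CnmH\sqrt I.$$

The sum on the left is a martingale with increments at most $4H$. Each coordinate of $\sum_i(B_i-B)x_i$ is a martingale with increments at most $1$. Apply Azuma's inequality, use the concavity of $\Psi$, and take $u=-2H\operatorname{sign}(B\bar x)$. This yields

$$\Psi(\bar x)-2H\|B\bar x\|_1\ge v^\star-CnmH\sqrt{\Lambda/I}.$$

Lemma 3 gives $\Psi(\bar x)\le v^\star+H\|B\bar x\|_1$. Since $I\ge T/\Gamma$, both claims follow. ∎

## Appendix B. Proof of Theorem 3

We use two known results.

**Proposition 2 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** Let $X$ be a martingale in a Euclidean space with $X_0=0$. Suppose that its increments have norm at most $a$ and that their conditional second moments sum to at most $v$. Then
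$$\Pr\big(\sup_t\|X_t\|\ge r\big)\le2\exp\big(-r^2/(2v+2ar/3)\big).$$

**Proposition 3 (Wilson, 1996).** Suppose that a finite Markov chain reaches $z$ from every state. There is a random spanning tree directed toward $z$ in which, for each $s$, the path from $s$ has the law of the loop erasure of the chain run from $s$ to $z$.

Draw the outcomes of all queries in advance, independently of the other transitions. These outcomes determine $\bar x$, $\hat D$, $M$ and all the policies returned by Home. We condition on them, and assume that their consequences in Theorem 1 and Lemma 2 hold. Each counted transition still has law $P(\cdot\mid s,a)$ given the past. Put $T_1=T/4$, and note that $T^{2/3}/\Gamma\le M\le\Gamma T^{2/3}$.

### B.1 The Counts

**Lemma 4.** With probability at least $1-2\delta$, the counts $N'$ of step 2 satisfy $\|N'-T_1\bar x\|_1\le\Gamma\sqrt T$.

*Proof.* Let $q$ be the vector of quotas. Let $\chi(s)$ be the number of arrivals at $s$ minus the number of departures, over the steps that use quota. Azuma's inequality and Theorem 1 give
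$$\|\chi\|_1\le\|Bq\|_1+Cn\sqrt{T\Lambda}\le\Gamma\sqrt T.$$

Rank the states from $1$ to $n$ in the order in which their quotas run out. Every call of Go except the last leads from an exhausted state to one that is not exhausted, and so raises the rank. The steps that use quota change the rank by $\langle\mathrm{rank},\chi\rangle$ in total. There are therefore at most $n+n\|\chi\|_1$ calls. Lemma 1 bounds their lengths. ∎

Let $x'$ be given by Lemma 3 for $\bar x$. Let $y^c$ be the expected counts of the tours, and put $y=T_1x'+y^c$. The tours are closed, so $By=0$. Also $y(s,a)\ge M/(nm)$.

There are at most $3M$ tours, and they are independent. Each has expected length at most $25D$. Each leg ends within any further $16D$ steps with probability at least $1/2$. By Bernstein's inequality for sub-exponential variables, the tour counts are within $\Gamma\sqrt M$ of $y^c$, with probability at least $1-\delta$. With Lemma 4 this gives $\|N-y\|_1\le\Gamma\sqrt T$, and hence

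$$|N-y|\le\theta y\ \text{ entrywise},\qquad\theta=\Gamma T^{-1/6}\le\tfrac12,\qquad\|N-T_1\bar x\|_1\le76MD.\tag{1}$$

In particular, the algorithm ends within $T$ steps.

### B.2 The Effect of the Tours

Let $\mathcal V$ be the space of real functions on $S$ that vanish at $z$, and let $w(s)=\sum_a\bar x(s,a)$. Define

$$\mathcal E(u)=\frac12\sum_{s,a,s'}y(s,a)P(s'\mid s,a)(u(s')-u(s))^2,\qquad R(s)=\sup_{0\ne u\in\mathcal V}\frac{u(s)^2}{\mathcal E(u)}.$$

The first bound below is a path argument in the manner of Diaconis and Stroock (1991).

**Lemma 5.** For $u\in\mathcal V$,

$$\sum_s\Big(w(s)+\frac1n\Big)u(s)^2\le\frac{16D}M\mathcal E(u),\qquad\sum_s\Big(w(s)+\frac1n\Big)R(s)\le\frac{2n}M.$$

In particular, $R(s)\le R_0:=2n^2/M$.

*Proof.* Let $M_s=\sum_aM_{sa}\ge M(w(s)+1/n)$. For a directed edge $e$, let $\nabla_eu$ be the increment of $u$ along $e$. Let $g_s(e)$ be the expected number of traversals of $e$ when $\sigma$ is followed from $s$ to $z$. The last legs of the tours give

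$$2\mathcal E(u)\ge\sum_sM_s\sum_eg_s(e)(\nabla_eu)^2.$$

We have $u(s)=-\sum_eg_s(e)\nabla_eu$ and $\sum_eg_s(e)\le8D$. The Cauchy–Schwarz inequality proves the first bound.

Let $l_s(e)\le g_s(e)$ be the probability that the loop-erased path uses $e$, and let $\bar l(e)=\sum_sM_sl_s(e)$. Again $u(s)=-\sum_el_s(e)\nabla_eu$. Summing over edges with $\bar l(e)>0$, Cauchy–Schwarz gives $R(s)\le2\sum_el_s(e)^2/\bar l(e)$. Thus

$$\sum_sM_sR(s)\le2\sum_e\max_sl_s(e).$$

By Proposition 3, $\max_sl_s(e)$ is at most the probability that the random tree contains $e$. These probabilities sum to $n-1$. ∎

Define the bilinear form

$$\mathcal A_x(u,h)=\sum_{s,a}x(s,a)\,u(s)\big(h(s)-Ph(s,a)\big).$$

Since $By=0$, we have $\mathcal A_y(u,u)=\mathcal E(u)$, which is positive definite on $\mathcal V$. So for each $s$ there is $G_s\in\mathcal V$ with $\mathcal A_y(u,G_s)=u(s)$ for all $u\in\mathcal V$. From $\mathcal E(G_s)=G_s(s)\le\sqrt{R(s)\mathcal E(G_s)}$ we get $\mathcal E(G_s)\le R(s)$.

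Set $r^0=1$. For $0\le j\le J$, let

$$w_j(s)=\sum_a\bar x(s,a)r^j(s,a)\in[0,w(s)],\qquad G^j=\sum_sw_j(s)G_s.$$

Then $\mathcal A_y(u,G^j)=\langle w_j,u\rangle$ on $\mathcal V$. Taking $u=G^j$ and using the first bound of Lemma 5 gives $\mathcal E(G^j)\le16D/M$.

### B.3 The Noise

Let $b=BN$. The counted steps form closed walks, so

$$\langle b,u\rangle=\sum_{t\text{ counted}}\big(Pu(s_t,a_t)-u(s_{t+1})\big).$$

Let $u$ be a fixed vector of functions in $\mathcal V$, and let $\mathcal E(u)$ be the sum over its coordinates. The increments of this martingale have norm at most $2\sqrt{R_0\mathcal E(u)}$. If it is stopped before any count exceeds $2y$, its conditional second moments sum to at most $4\mathcal E(u)$. For $0<\lambda\le1/R_0$, Proposition 2 gives

$$\Pr\Big(N\le2y\ \text{ and }\ \|\langle b,u\rangle\|>4\sqrt{\lambda\mathcal E(u)}\Big)\le2e^{-\lambda}.\tag{2}$$

Every $\lambda$ used below is at most $\Gamma$, and so at most $1/R_0$. Taking $\lambda=n+\log(1/\delta)$ and a union bound gives

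$$|\langle b,1_U\rangle|\le\Gamma\sqrt{\mathcal E(1_U)}\quad\text{for all }U\subseteq S\setminus\{z\}.\tag{3}$$

We also claim that, except with probability $4\delta$,

$$|\langle b,G^j\rangle|\le16\sqrt{\kappa/M}\quad\text{for }0\le j\le J.\tag{4}$$

If $\kappa=D\log(J/\delta)$, apply (2) to each $G^j$ with $\lambda=\log(J/\delta)\le n\log(1/\delta)$. Otherwise apply it once, with $\lambda=\log(1/\delta)$, to $u=(\sqrt{w(s)}\,G_s)_{s\in S}$. In that case $\mathcal E(u)\le2n/M$ by Lemma 5, and $|\langle b,G^j\rangle|\le\sum_sw(s)|\langle b,G_s\rangle|\le\|\langle b,u\rangle\|$.

The next lemma compares the random and reference forms, in the sense used for directed Laplacians by Cohen et al. (2017).

**Lemma 6.** If (1) and (3) hold, then for all $u,h\in\mathcal V$,

$$|\langle b,u\rangle|\le\Gamma\sqrt{\mathcal E(u)},\qquad|\mathcal A_N(u,h)-\mathcal A_y(u,h)|\le\Gamma T^{-1/6}\sqrt{\mathcal E(u)\mathcal E(h)}.$$

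*Proof.* Decompose the positive and negative parts of $u$ along their level sets. This writes $u$ as a sum of fewer than $n$ multiples of indicators of sets that avoid $z$. No term changes more than $u$ along an edge, so each has energy at most $\mathcal E(u)$. It therefore suffices to treat $u=1_U$ and $h=1_{U'}$, with $U,U'$ nonempty. The first claim is then (3).

Let $f(s,s')=\sum_a(N-y)(s,a)P(s'\mid s,a)$. The difference of the forms is

$$\sum_{s,s'}f(s,s')u(s)\big(h(s)-h(s')\big)=-\langle b,1_{U\cap U'}\rangle+\sum_{s,s'}f(s,s')\big(u(s')-u(s)\big)h(s').$$

By (1), the left side has absolute value at most $2\theta\mathcal E(h)$. This is enough when $\mathcal E(h)\le\mathcal E(u)$.

Otherwise $\mathcal E(1_{U\cap U'})\le\mathcal E(u)+\mathcal E(h)\le2\mathcal E(h)$. By (1) and (3), the right side then has absolute value at most $\Gamma\sqrt{\mathcal E(h)}+2\theta\mathcal E(u)$. The claim follows because $1\le\sqrt{R_0\mathcal E(u)}$ and $\sqrt{R_0}\le\Gamma T^{-1/3}$. ∎

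### B.4 The Returned Policy

All entries of $N$ are positive, so $\pi_N$ is irreducible. Its frequencies are proportional to $N(s,a)(1+\phi(s))$ for a unique $\phi\in\mathcal V$. Stationarity says that $\mathcal A_N(1+\phi,h)=0$ for every $h$, that is,

$$\mathcal A_N(\phi,h)=\langle b,h\rangle.$$

Taking $h=\phi$ and using Lemma 6 gives $\mathcal E(\phi)\le\Gamma$. Hence $\|\phi\|_\infty\le\sqrt{R_0\Gamma}\le1/2$. Taking $h=G^j$ and using (4) gives

$$|\langle w_j,\phi\rangle|=|\mathcal A_y(\phi,G^j)|\le16\sqrt{\kappa/M}+\Gamma T^{-1/6}M^{-1/2}\le17\sqrt{\kappa/M}.$$

Let $Z_j=T_1^{-1}\sum_{s,a}N(s,a)(1+\phi(s))r^j(s,a)$. By (1),

$$|Z_j-\langle\bar x,r^j\rangle|\le\varepsilon:=17\sqrt{\kappa/M}+114MD/T_1\qquad(0\le j\le J).$$

The $j$-th average reward of $\pi_N$ is $Z_j/Z_0\ge\langle\bar x,r^j\rangle-2\varepsilon$. Thus $\operatorname{gap}(\pi_N)\le2\varepsilon+\Gamma/\sqrt T$. Since $D\le\hat D\le8D$, the choice of $M$ makes this at most $C(D\kappa/T)^{1/3}$.

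Finally, the algorithm holds a bounded number of arrays indexed by $S\times A$, $S$ or $[J]$ at any time. ∎

## Appendix C. Proof of Theorem 4

**Proposition 4 (Markov chain tree theorem; Leighton and Rivest, 1986; Anantharam and Tsoucas, 1989).** For a finite Markov chain, consider the spanning forests directed toward their roots that have one root in each recurrent class and no other root. Weight each forest by the product of its transition probabilities. The expected long-run frequency of $j$, starting from $i$, is the weight of the forests in which $i$ leads to the root $j$, divided by the total weight.

By uniformization, the same holds with transition rates in continuous time.

If $k<10n^5\Lambda$, Theorem 3 gives the bound. Otherwise $\ell\ge E\log T$ and $\ell\ge k/(10n^3)$. We work on the events of Theorem 1 and Lemmas 1, 2 and 4, which also give the time bound.

**The estimates.** For $e=(s,s')$, put

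$$F_e=\sum_aN(s,a)P(s'\mid s,a)+\sqrt T,\qquad\eta_e=F_e/\hat F_e-1.$$

The difference $\hat F_e-F_e$ is the final value of a martingale with increments at most $1$ and total conditional variance at most $F_e$. Apply Proposition 2, stopping at each dyadic variance level between $\sqrt T$ and $4T$. With probability at least $1-\delta$, every edge has $|\hat F_e-F_e|\le C\sqrt{\Lambda F_e}$. Hence

$$|\eta_e|\le C\sqrt{\Lambda/\hat F_e}\le\Gamma T^{-1/4}.\tag{5}$$

From now on the training data are fixed. The counted walk is closed, so the rates $\hat F$ have equal inflow and outflow at every state. Their stationary law is therefore uniform.

**The counter.** Fix the watched edge $e=(o,o')$. Read the event weights as rates of a continuous-time chain on pairs $(d,i)$, omitting $i$ if $e$ is not light. The pair $(o,0)$ is reachable from every pair, so there is a unique stationary law $g$. Write $g(s)$ for its marginal.

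Suppose that $e$ is light, and let $\nu(i)=g(o,i)/g(o)$. The counter moves only when $d=o$. Balance between the levels $i$ and $i+1$ gives

$$F_e\Big(1-\frac{1_{\{i\ge\ell\}}}E\Big)\nu(i)=\hat F_e\Big(1-\frac{1_{\{i+1\le-\ell\}}}E\Big)\nu(i+1),\qquad-2\ell\le i<2\ell.\tag{6}$$

On $[-\ell,\ell]$, the sequence $\nu$ is geometric with ratio $1+\eta_e$. Hence $\nu(\pm\ell)\le C(1/\ell+|\eta_e|)$. By (5), $|\log(1+\eta_e)|\le1/(2E)$, so each outward step beyond $\pm\ell$ multiplies $\nu$ by at most $\exp(-1/(2E))$. With $\nu_+=\sum_{i\ge\ell}\nu(i)$ and $\nu_-=\sum_{i\le-\ell}\nu(i)$, we obtain

$$\nu_\pm\le CE(1/\ell+|\eta_e|),\qquad\nu(\pm2\ell)\le T^{-1/2}.\tag{7}$$

The stationary flow of $d$ from $o$ to $o'$ is $g(o)F'_e$, where $F'_e=F_e(1-\nu_+)+\hat F_e\nu_-$. Summing (6) gives

$$F_e\nu_+-\hat F_e\nu_-=E(F_e-\hat F_e)-(E-1)\big(F_e\nu(2\ell)-\hat F_e\nu(-2\ell)\big).$$

Therefore

$$\big|F'_e/\hat F_e-1+(E-1)\eta_e\big|\le CE/\sqrt T.\tag{8}$$

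On all other edges put $F'=F$, and do so on $e$ too if it is not light. Summing the balance equations over the counter shows that $g(s)$ is exactly the stationary law of the rates $F'$.

Let $v^e=\log(F'/\hat F)$, a vector indexed by the edges. By (5) and (8), $\|v^e\|_\infty\le\Gamma T^{-1/4}$. Proposition 4 then gives $1/(2n)\le g(s)\le2/n$.

**The cancellation.** Action events at $(s,a)$ occur at rate $g(s)N(s,a)$. By Proposition 4, their mean $j$-th reward is $\Phi_j(v^e)$, defined as follows. Give a triple $(s,a,\mathcal T)$, where $\mathcal T$ is a spanning tree directed toward $s$, probability proportional to

$$N(s,a)\prod_{f\in\mathcal T}\hat F_f\exp(v_f).$$

Then $\Phi_j(v)$ is the expectation of $r^j(s,a)$. By Theorem 1 and Lemma 4,

$$\Phi_j(0)=\langle N,r^j\rangle/\|N\|_1\ge v^\star-\Gamma/\sqrt T.$$

Let $Y=\sum_{f\in\mathcal T}v_f$, so that $|Y|\le n\|v\|_\infty$. The first two derivatives of $\Phi_j$ in the direction $v$ are $\operatorname{Cov}(r^j,Y)$ and $\operatorname{Cov}(r^j,(Y-\mathbf EY)^2)$. Their absolute values are at most $n\|v\|_\infty$ and $n^2\|v\|_\infty^2$. With $\bar v=E^{-1}\sum_ev^e$, Taylor's theorem gives

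$$\frac1E\sum_e\Phi_j(v^e)\ge v^\star-n\|\bar v\|_\infty-\Gamma/\sqrt T.$$

For a light edge $e$,

$$E\bar v_e=(E-1)\log(1+\eta_e)+\log(F'_e/\hat F_e).$$

The linear terms cancel by (8), leaving $|\bar v_e|\le\Gamma/\sqrt T$. For any other edge, (5) gives $|\bar v_e|\le C\sqrt{\Lambda/F^\ast}$.

**The cost of travel.** Action events have total rate at least $\|N\|_1/(2n)\ge T/(10n)$. Trips to a destination are started by jumps, by refused changes of $d$, and by ticks with $i\le-\ell$. The last two occur only when $e$ is light. By (5) and (7), trips start at rate at most

$$n\sqrt T+g(o)(F_e\nu_++\hat F_e\nu_-)\le CnF^\ast/\ell+\Gamma\sqrt T.$$

Each trip has expected length at most $8D$. By the renewal-reward theorem, trips occupy a fraction at most $Cn^2DF^\ast/(\ell T)+\Gamma/\sqrt T$ of all steps.

Since rewards lie in $[0,1]$, averaging over the watched edge gives

$$\operatorname{gap}(\pi)\le Cn\sqrt{\frac\Lambda{F^\ast}}+\frac{Cn^2DF^\ast}{\ell T}+\frac\Gamma{\sqrt T}\le C\Big(\frac{n^4D\Lambda}{\ell T}\Big)^{1/3}+\frac\Gamma{\sqrt T}.$$

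The bound $\ell\ge k/(10n^3)$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

The tree theorem limits how sharply a finite automaton can react to a probability. This idea is due to Leighton and Rivest (1986); see also O'Cinneide (1993).

Let $k\varepsilon\le10^{-5}$, $\theta=40\varepsilon$ and $p=400k\varepsilon/D$. There are two states and two actions.

- *Move* earns nothing and changes the state with probability $1/D$.
- *Rest* at state $s$ earns $r^j=1_{\{s=j\}}$. It changes the state with probability $p$.

Call this MDP $P_0$. In $P_1$, resting at state 1 instead changes the state with probability $p(1+\theta)$. Both have diameter at most $D$. Apply Lemma 3 to the vector with mass $1/2$ on each rest action. In both MDPs this gives $v^\star\ge1/2-Dp\theta\ge1/2-\varepsilon$.

Suppose that one policy has gap at most $\varepsilon$ in both. Let $w_s$ and $e_s$ be its frequencies of resting and moving at $s$. In both MDPs,

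$$w_s\ge\tfrac12-2\varepsilon,\qquad|w_1-w_2|\le4\varepsilon,\qquad e_1+e_2\le4\varepsilon.$$

Flow balance gives $e_2-e_1=Dp(w_1-w_2)$ in $P_0$, and $e_2-e_1=Dp(w_1-w_2+\theta w_1)$ in $P_1$. So $e_2-e_1$ differs between the two MDPs by at least

$$Dp(0.45\,\theta-8\varepsilon)=100k\varepsilon\theta.$$

On the other hand, $(\mu_t,s_t,a_t)$ is a Markov chain with $4k$ states. Its transition probabilities in the two MDPs agree up to factors in $[\exp(-\theta),\exp(\theta)]$. A forest has fewer than $4k$ edges. By Proposition 4, all long-run frequencies therefore agree up to factors $\exp(\pm8k\theta)$, and this persists under mixing of policies. Since $|a-b|\le\max\{a,b\}|\log(a/b)|$, each $e_s$ changes by at most $32k\varepsilon\theta$. Thus $e_2-e_1$ changes by at most $64k\varepsilon\theta$, a contradiction.

The Kullback–Leibler divergence between the laws of the data is at most $2Tp\theta^2$. This is at most $1/8$ if $\varepsilon\le c(D/(kT))^{1/3}$. By Pinsker's inequality, the total variation distance is then at most $1/4$. No output succeeds in both MDPs, so the two failure probabilities sum to at least $3/4$. ∎

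## Appendix E. Proof of Theorem 6

**The construction.** Let $\varepsilon\le10^{-8}$ and set

$$L=\min\{\lfloor D/20\rfloor,\lfloor n/2\rfloor\},\qquad K=\min\{\lfloor\log_2J\rfloor,\lfloor n/(2L)\rfloor\},$$

$$q=\frac{10L}D,\qquad p=\frac{200\varepsilon q}{L^2}=\frac{2000\varepsilon}{DL},\qquad\eta=11000\varepsilon.$$

Then $K\ge1$ and $KL\ge c\min\{n,D\log J\}$.

As in Jaksch et al. (2010), a tree keeps the diameter small. Take an $(m-1)$-ary tree, filled level by level, with root $z$ and $n-K(L-1)\ge2K$ vertices. It has at least $K$ leaves and depth at most $D/20$. Extend $K$ of its leaves to corridors $(i,1),\dots,(i,L)$, where $(i,1)$ is the leaf. Call $(i,L)$ *tip $i$*, and let $(i,0)=z$.

- Outside the corridors, $m-1$ actions lead to the children, or to $z$ where a child is missing. The last action leads to $z$. At $z$ this last action is called *rest*.
- At $(i,l)$, one action moves outward with probability $q$, and the others move inward with probability $q$. A failed move leaves the state unchanged. At a tip, the outward action is replaced by *rest*, which stays there.

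The optimal hitting times $h$ of this MDP are at most $D/4$. Now fix $\omega\in\{\pm1\}^K$ and make two changes. Rest at $z$ leads to tip $i$ with probability $p_i=p(1+\eta\omega_i)/K$, and otherwise stays at $z$. Every other transition is replaced, with probability $p$, by a *reset* to $z$.

The formerly optimal actions still decrease $h$ by at least $1-pD/4\ge1/2$ in expectation. So the diameter is at most $D$. Every policy reaches $z$ from every state.

Index the rest actions by $0$ for the root and by $i\in[K]$ for the tips. Let $w_0^\ast=1/2$ and $w_i^\ast=1/(2K)$. For $U=\{0\}$, and for each nonempty $U\subseteq[K]$, use the reward

$$r^U(s,a)=\tfrac12\big(1+1_{\{(s,a)\text{ is a rest action with index in }U\}}-w^\ast(U)\big).$$

There are $2^K\le J$ such rewards, and we repeat one if necessary. Viewed as an element of $\Delta$, the vector $w^\ast$ has $\Psi(w^\ast)=1/2$ and $\|Bw^\ast\|_1\le p\eta$. Lemma 3 gives $v^\star\ge1/2-Dp\eta\ge1/2-\varepsilon$.

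**Frequencies of a good policy.** Let $\pi$ be stationary with gap at most $\varepsilon$, and let $w_i$ be its rest frequencies. Then $w^\ast(U)-w(U)\le4\varepsilon$ for each $U$ above. It follows that $\|w-w^\ast\|_1\le16\varepsilon$, and that the non-rest actions have total frequency at most $8\varepsilon$.

Let $e_i$ be the frequency of non-rest actions in corridor $i$, and let $t_i=|w_i-w_0/K|$. Then $\sum_i(e_i+t_i)\le24\varepsilon$. Call $i$ *good* if $e_i+t_i\le200\varepsilon/K$. At most $K/8$ indices are not good. Also $w_0\ge1/3$, and $w_i\ge1/(4K)$ for good $i$.

Fix a good $i$. Let $\psi(s)$ be the probability under $\pi$ of reaching $z$ before tip $i$, starting from $s$. Define

$$\alpha_i=\sum_{a\ne\text{rest}}\frac{\pi(a\mid z)}{\pi(\text{rest}\mid z)}\big(1-P\psi(z,a)\big),\qquad\beta_i=\sum_{a\ne\text{rest}}\frac{\pi(a\mid(i,L))}{\pi(\text{rest}\mid(i,L))}P\psi((i,L),a).$$

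The function $\psi$ and these two numbers depend on $\pi$ but not on $\omega$. Since $\psi$ is harmonic away from $z$ and tip $i$, the identity $\langle Bx^\pi,\psi\rangle=0$ reads

$$w_0(p_i+\alpha_i)=w_i(p+\beta_i).\tag{9}$$

**Two-way traffic is expensive.** Write $\psi_l=\psi(i,l)$, so that $\psi_0=1$ and $\psi_L=0$. For $0\le l<L$, let $U_l=\{(i,l+1),\dots,(i,L)\}$. Let $d_l$ be the frequency of successful inward moves out of $U_l$. Let $u_l$ be the frequency of entries into $U_l$, other than those from rest at $z$. Let $e_{il}\le e_i$ be the frequency of non-rest actions in $U_l$.

Flow balance for $U_l$ gives $d_l-u_l\le w_0p_i\le2p/K$. The identity $\langle Bx^\pi,\psi1_{U_l}\rangle=0$, together with harmonicity, gives

$$w_i\beta_i=d_l\psi_l-u_l\psi_{l+1}+pe_{il}\le d_l(\psi_l-\psi_{l+1})+3p/K.$$

Suppose that $w_i\beta_i>3p/K$. Then the $L$ differences $\psi_l-\psi_{l+1}$ are positive. They sum to one, so their reciprocals sum to at least $L^2$. Hence

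$$qe_i\ge\sum_ld_l\ge L^2(w_i\beta_i-3p/K).$$

In every case, $w_i\beta_i\le3p/K+qe_i/L^2\le4p/K$. Thus $\beta_i\le16p$.

**A good policy reveals $\omega$.** Put $\hat p_i=(p+\beta_i)/K-\alpha_i$, which depends only on $\pi$. By (9), for good $i$,

$$|\hat p_i-p_i|=\frac{(p+\beta_i)t_i}{w_0}\le\frac{10200\,p\varepsilon}K<\frac{p\eta}K.$$

Let $\hat\omega_i$ be the sign of $\hat p_i-p/K$, chosen arbitrarily where this is undefined or zero. Whenever the gap is at most $\varepsilon$, the vector $\hat\omega$ has at most $K/8$ errors.

Flipping one coordinate of $\omega$ changes only the transition law of rest at $z$. The chi-square divergence between the two laws is at most $16p\eta^2/K$. If $\varepsilon\le c(DKL/T)^{1/3}$, the laws of the data have Kullback–Leibler divergence at most $1/8$, and hence total variation distance at most $1/4$.

For uniform $\omega$, Assouad's argument shows that each $\hat\omega_i$ is wrong with probability at least $3/8$. Let $f$ be the probability that the gap exceeds $\varepsilon$. Then $3K/8\le(1-f)K/8+fK$, so $f\ge2/7$. The same bound therefore holds for some $\omega$. ∎
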